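# The Limits of Data Reduction for Size-Bounded Community Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size-bounded community search asks for a connected subgraph that contains a query vertex, has between $\ell$ and $h$ vertices, and has large minimum degree. When looking for minimum degree $k$, the exact algorithm of Yao and Chang discards the vertices beyond a distance $D\approx 3h/(k+1)$ from the query vertex. At maximum degree $\Delta$, about $\Delta^{D+1}$ edges can remain. We determine how far this can be improved.

Let $k\ge3$, $h\ge k+3$ and $j=\lfloor h/(k+1)\rfloor$. We prove that any two members of a community are joined by at least $\omega$ lazy walks of length $D$, for an explicit $\omega$ that can be as large as $(k-1)^j$. This gives a reduction that reads and keeps only $2^{O(j)}M$ edges, where $M=\Delta^{D+1}/\omega$. We then prove two lower bounds. First, whenever $\Delta\ge4k$ and $\ell<h$, every randomized algorithm needs $2^{-O(j)}M$ probes to decide whether a community exists, even if it knows all core numbers. Second, for fixed $j$ and $\varepsilon>0$, no polynomial-time preprocessing shrinks all instances to $O(M^{1-\varepsilon})$ bits, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

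## 1 INTRODUCTION

A community query concerns a few vertices of a very large network. In the *size-bounded community search* (SCS) problem of Yao and Chang [15], the user supplies a vertex $q$ and a range $[\ell,h]$. The answer is a connected subgraph that contains $q$, has a size in this range, and has the largest possible minimum degree. The problem is NP-hard, so an exact solver benefits from removing most of the network before it branches.

The solver SC-BRB of [15] has three reduction rules. The distance-based rule is the one that bounds the remaining instance independently of the size of the network. It uses the fact that a connected graph with at most $h$ vertices and minimum degree at least $k$ has diameter at most some $D=D(k,h)$. This diameter bound is tight [15, Lemma 4.1]. However, a better rule might use more than distances. We therefore ask how much of the graph an exact algorithm must read, and how small an instance any efficient reduction can leave.

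Both answers are governed by one quantity. Let $k\ge3$ and $h\ge k+3$, and write

$$h=j(k+1)+r,\qquad 0\le r\le k,\qquad \sigma=k+1-r .$$

Define $D$ and $\omega$ by Table 1. The cases $r\le1$ occur only for $j\ge2$. For graphs of maximum degree at most $\Delta$, put

$$M=\Delta^{D+1}/\omega .$$

**Table 1: The diameter bound $D$ of [15] and the walk threshold $\omega$**

| | $D$ | $\omega$ |
|---|---|---|
| $r=0$ | $3j-3$ | $(k-1)^{j-2}$ |
| $r=1$ | $3j-2$ | $(k-1)^{j-1}$ |
| $2\le r\le k$ | $3j-1$ | $(k-1)^{j-1}\sigma$ |

**Contributions.** For these values of $k$ and $h$, we prove the following.

- *A counting form of the diameter bound.* Any two vertices of a connected graph with at most $h$ vertices and minimum degree at least $k$ are joined by at least $\omega$ lazy walks of length $D$ (Theorem 4.1). For $r\ge3$ this is sharp up to a factor $1+1/\sigma$.
- *A stronger reduction.* With $2^{O(j)}M$ probes, one can find a subgraph with $2^{O(j)}M$ edges that contains every community of minimum degree at least $k$ (Theorem 4.4).
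- *An unconditional lower bound.* For all $\Delta\ge4k$ and $\ell<h$, deciding whether such a community exists takes $2^{-O(j)}M$ probes, even with randomization and known core numbers (Theorem 5.3).
- *A lower bound for all efficient reductions.* For fixed $j$ and $\varepsilon>0$, instances cannot be compressed to $O(M^{1-\varepsilon})$ bits in polynomial time, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 5.4).

Thus, for fixed $j$, $\Delta\ge4k$ and $\ell<h$, the probe complexity is $\Theta(M)$. The worst-case cost of reading the whole radius-$D$ ball can be reduced by a factor of order $\omega$, and by no more.

**Related Works.** Sozio and Gionis [13] introduced community search with an upper bound on size. Cui et al. [4] studied local search without that bound, and Li et al. [10] studied the smallest $k$-core containing given vertices. Our lower bounds allow $\ell=1$, so they also apply to the decision version of the last problem. We know of no earlier matching probe or compression bounds for SCS.

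The diameter bound goes back to Moon [12] and to Erdős, Pach, Pollack and Tuza [8]. Its exact form in [15] follows from Theorem 4.1 for $D\ge3$ and $k\ge2$. When $j=1$, our rule is the known common-neighbor pruning for plexes of diameter two [2, 3]. The rule is new, to our knowledge, for $j\ge2$, where two members may have no common neighbor. The Blakley–Roy inequality [1] counts walks without fixing their ends. Connecting lemmas such as [7, Lemma 4.1] fix the ends, but assume a minimum degree above half the order.

We borrow several tools. The truncation of a random walk is due to Spielman and Teng [14], and our potential function is in the spirit of Lovász and Simonovits [11]. Hiding an edge switch is a standard way to prove probe lower bounds. The compression bound uses the framework of Fortnow and Santhanam [9] and Dell and van Melkebeek [6], together with the arrangement of instances in a table due to Dell and Marx [5].

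## 2 PRELIMINARIES

Graphs are finite, simple and undirected. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Two disjoint vertex sets are *joined* if all edges between them are present. The *core number* of $v$ is the largest minimum degree of a subgraph containing $v$.

A *lazy walk* follows an edge or stays in place at each step. Let $P_G$ be the symmetric 0/1 matrix with $P_G(u,v)=1$ exactly when $v\in N[u]$. Then $P_G^t(u,v)$ counts the lazy walks of length $t$ from $u$ to $v$. It is positive exactly when their distance is at most $t$.

**Problem Definition (Decision SCS).** Given $G$, a vertex $q$ and integers $\ell,h,k$, decide whether there is a *$k$-community*. This is a set $X\ni q$ such that $\ell\le|X|\le h$ and $G[X]$ is connected with minimum degree at least $k$.

SC-BRB faces this question when its best solution so far has minimum degree $\tilde k=k-1$. Unless stated otherwise, we assume $k\ge3$ and $h\ge k+3$, and a bound $\Delta\ge k$ on the maximum degree is given. The constants in $2^{O(j)}$ are absolute.

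A *probe* asks for the degree of a vertex, for one position of an adjacency list, or whether two vertices are adjacent. Probe complexity counts only these accesses and leaves computation unrestricted.

## 3 A BASELINE REDUCTION

For $t\ge3$ and $k\ge2$, the lower bound of [15, Lemma 4.1] on the order of a graph with diameter $t$ and minimum degree $k$ can be written as

$$n(k,t)=(\lfloor t/3\rfloor+1)(k+1)+(t\bmod 3).\tag{1}$$

Also $n(k,2)=k+2$. The largest $t$ with $n(k,t)\le h$ is the value $D$ in Table 1. The distance-based rule deletes every vertex farther than $D$ from a vertex of the partial solution.

**Limitation of the Baseline.** Let $\Delta\ge4k$ and $d=\lfloor\Delta/2\rfloor$. Take a complete $d$-ary tree of depth $D$ rooted at $q$, and turn each set of sibling leaves into a clique. All degrees are at least $2k$, and all vertices are within distance $D$ of $q$. Hence none of the three rules of [15] applies to the partial solution $\{q\}$ with $\tilde k=k-1$. At least $d^D(d-1)/2=2^{-O(j)}\Delta^{D+1}$ edges remain.

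## 4 A WALK-BASED REDUCTION

We prove the counting theorem in Section 4.1 and turn it into an algorithm in Section 4.2.

### 4.1 Counting Walks

In this subsection, $H$ is a connected graph with vertex set $V$, $|V|=n$, and minimum degree at least $k\ge2$. We write $P=P_H$.

**Theorem 4.1.** *For all $u,v\in V$, all integers $a\ge0$ and all $b\in\{0,1,2\}$,*

$$P^{3a+b+2}(u,v)\ \ge\ (k-1)^{a+\lfloor b/2\rfloor}\cdot\min\{k+1,\ (a+2)(k+1)+b-n\}.$$

If $u$ and $v$ are at distance $3a+b+3$, the left side is zero, and we recover (1). The proof measures the progress made by one, two and three steps. Put

$$(\gamma_1,c_1)=(1,1),\qquad(\gamma_2,c_2)=(k-1,2),\qquad(\gamma_3,c_3)=(k-1,k+1).$$

**Lemma 4.2.** *For $t\in\{1,2,3\}$ and all nonempty $U,Y\subseteq V$,*

$$\mathbf 1_U^{\top}P^t\mathbf 1_Y\ \ge\ \gamma_t\,(|U|+|Y|+c_t-n).$$

*Proof.* Let $\Phi$ be the left side and let $s=|U|+|Y|+c_t-n$.

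We first reduce to disjoint sets. For each vertex $x$ we have $P(x,x)=1$, $P^2(x,x)\ge k+1$ and $P^3(x,x)\ge2k+1$. Suppose $U=Y=\{x\}$. Since $n\ge k+1\ge3$, we have $s\le t-1$, and these bounds give the claim. In any other case with $x\in U\cap Y$, remove $x$ from one of the two sets that has another element. This lowers $s$ by one and lowers $\Phi$ by at least $P^t(x,x)\ge\gamma_t$. By induction on $|U\cap Y|$, we may assume $U\cap Y=\emptyset$.

We may also assume $s\ge1$. Let $W=V\setminus(U\cup Y)$, so that $|W|=c_t-s$. Define $f(x)=|N[x]\cap U|$ and $g(x)=|N[x]\cap Y|$. Every vertex satisfies

$$f(x)+g(x)\ge k+1-|W|.\tag{2}$$

Call $x$ *mixed* if $f(x)$ and $g(x)$ are both positive.

*Case $t=1$.* Here $s=1$ and $W=\emptyset$. Connectivity gives an edge between $U$ and $Y$.

*Case $t=2$.* Here $|W|\le1$ and $\Phi=\sum_xf(x)g(x)$. By (2), each mixed vertex contributes at least $k-1$, so it suffices to find $s$ mixed vertices. If there is an edge between $U$ and $Y$, both of its ends are mixed. Otherwise, by connectivity, $W$ is a single mixed vertex, and $s=1$.

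*Case $t=3$.* Now (2) says that $f(x)+g(x)\ge s$, and

$$\Phi=\sum_x\sum_{y\in N[x]}f(x)g(y).$$

If some $x$ is mixed, then

$$\Phi\ge\sum_{y\in N(x)}\big(f(x)g(y)+f(y)g(x)\big)\ge\sum_{y\in N(x)}\big(g(y)+f(y)\big)\ge ks.$$

Otherwise every vertex is either *left*, with $f\ge s$ and $g=0$, or *right*, with $g\ge s$ and $f=0$. The vertices of $U$ are left and those of $Y$ are right. Hence some left vertex $x$ is adjacent to a right vertex $y$.

Let $\alpha\ge1$ be the number of right neighbors of $x$, and let $\beta\ge1$ be the number of left neighbors of $y$. The left–right edges that meet $x$ or $y$ give

$$\Phi\ge f(x)g(y)+(\alpha+\beta-2)s.\tag{3}$$

Each vertex of $N[x]\cap N[y]$ is counted by $\alpha$ or by $\beta$. Therefore

$$|N[x]\cap W|+|N[y]\cap W|\le|W|+\alpha+\beta.$$

Since $N[x]\subseteq U\cup W$ and $N[y]\subseteq Y\cup W$, it follows that

$$f(x)+g(y)\ge2(k+1)-|W|-\alpha-\beta=k+1+s-\alpha-\beta.$$

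Expanding $(f(x)-s)(g(y)-s)\ge0$ now gives

$$f(x)g(y)\ge s\big(f(x)+g(y)-s\big)\ge s(k+1-\alpha-\beta).$$

Substituting this into (3) yields $\Phi\ge(k-1)s$. □

For a nonnegative vector $\varphi$ on $V$, define its *capped mass* by $\mu(\varphi)=\sum_x\min\{\varphi(x),1\}$.

**Lemma 4.3.** *Let $\varphi\ge0$ have an entry that is at least $1$, and let $\psi=P^t\varphi/\gamma_t$ with $t\in\{1,2,3\}$. Then $\psi$ also has such an entry, and $\mu(\psi)\ge\min\{n,\mu(\varphi)+c_t\}$.*

*Proof.* Since $P^t(x,x)\ge\gamma_t$, we have $\psi\ge\varphi$, which proves the first claim.

Let $Y=\{x:\psi(x)<1\}$. If $Y=\emptyset$, then $\mu(\psi)=n$. Otherwise consider the nonempty sets $U_\xi=\{x:\varphi(x)>\xi\}$ for $0\le\xi<1$. They satisfy

$$\varphi\ge\int_0^1\mathbf 1_{U_\xi}\,d\xi\qquad\text{and}\qquad\mu(\varphi)=\int_0^1|U_\xi|\,d\xi.$$

Applying Lemma 4.2 to $U_\xi$ and $Y$ and integrating gives $\sum_{x\in Y}\psi(x)\ge\mu(\varphi)+|Y|+c_t-n$. Thus

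$$\mu(\psi)=n-|Y|+\sum_{x\in Y}\psi(x)\ge\mu(\varphi)+c_t.\qquad\square$$

*Proof of Theorem 4.1.* The vector $P\mathbf 1_{\{u\}}$ has capped mass at least $k+1$. Apply Lemma 4.3 $a$ times with $t=3$ and, if $b>0$, once with $t=b$. The resulting vector

$$\psi=P^{3a+b+1}\mathbf 1_{\{u\}}\big/(k-1)^{a+\lfloor b/2\rfloor}$$

satisfies $\mu(\psi)\ge\min\{n,(a+1)(k+1)+b\}$. Consequently,

$$(P\psi)(v)\ge|N[v]|-\big(n-\mu(\psi)\big)\ge\min\{k+1,\ (a+2)(k+1)+b-n\}.\qquad\square$$

### 4.2 The WalkReduce Algorithm

Let $X$ be a $k$-community. Apply Theorem 4.1 to $G[X]$, with $(a,b)=(j-2,r+1)$ if $r\le1$ and with $(a,b)=(j-1,0)$ otherwise. We obtain

$$P_{G[X]}^D(u,v)\ge\omega\qquad\text{for all }u,v\in X.\tag{4}$$

Walk counts cannot decrease in a supergraph. This justifies the following rule for a partial solution $C$ and a candidate set $R$.

**Reduction Rule (Walk-based Reduction).** Discard $v\in R$ if $P^D_{G[C\cup R]}(u,v)<\omega$ for some $u\in C$.

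The distance-based rule is the same test with $1$ in place of $\omega$.

*Example 4.1.* For $k=7$ and $h=18$, we have $j=2$, $r=2$, $D=5$ and $\omega=36$. The distance test from $q$ keeps a vertex that has one lazy walk of length five from $q$. The new test requires 36 such walks. □

Computing exact walk counts may require reading far more than $M$ edges. Algorithm 1 avoids this by truncation, as in [14].

**Algorithm 1: WalkReduce$(G,q,k,h,\Delta)$**

1. Set $Q=P_G/(\Delta+1)$, $\tau=\omega/\big((D+1)(\Delta+1)^D\big)$ and $p_0=\mathbf 1_{\{q\}}$.
2. For $t=1,\dots,D$, obtain $p_t$ from $Qp_{t-1}$ by setting all entries below $\tau$ to zero.
3. Return the subgraph induced by $K=\{v:p_D(v)>0\}$.

**Theorem 4.4.** *Let $k\ge3$ and $h\ge k+3$. Every $k$-community is contained in $K$, and $|K|\le2^{O(j)}M/\Delta$. Algorithm 1 runs in polynomial time and makes $2^{O(j)}M$ probes.*

*Proof.* The matrix $Q$ is nonnegative, and its row and column sums are at most one. By the row sums, multiplication by $Q$ does not increase the largest error in an entry. Each truncation adds at most $\tau$ to this error. Hence every vertex $v$ of a $k$-community satisfies, by (4),

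$$p_D(v)\ge Q^D(q,v)-D\tau\ge\frac{\omega}{(\Delta+1)^D}-D\tau=\tau>0.$$

By the column sums, the entries of each $p_t$ add up to at most one. So its support has at most $1/\tau=2^{O(j)}M/\Delta$ vertices. The algorithm reads only the adjacency lists of these $D+1$ supports, which takes at most $(D+1)(\Delta+1)/\tau=2^{O(j)}M$ probes. All numbers have $O(D\log\Delta)$ bits. □

For fixed $j$, the output can be written with $O(M\log M)$ bits.

## 5 LOWER BOUNDS

Both lower bounds use a tree of dense blocks in which every community must run from the root to a leaf. Section 5.1 builds the tree. Section 5.2 hides one edge among its leaves, and Section 5.3 fills its leaves with instances of Clique.

### 5.1 General Construction

Let $k\ge3$, $\Delta\ge4k$ and $d=\lfloor\Delta/2\rfloor$. The *skeleton* consists of vertex-disjoint blocks on levels $1,\dots,j$. Each block has one *entry* vertex. Level 1 has a single block, whose entry is $q$.

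If $j\ge2$, the first block is a *head*, and the blocks on levels $2,\dots,j-1$ are *links*. These blocks contain *exits*, which are adjacent to entries on the next level.

- **Link.** The entry is joined to $\lfloor\Delta/(2k)\rfloor$ disjoint cliques $I$ of size $k-1$. Each $I$ is joined to $d$ exits of its own. Each exit is adjacent to $d$ next-level entries of its own.
- **Long head.** This is a link with two changes. Each $I$ spans $K_k$ minus one edge. Each exit is adjacent to only $k-1$ vertices of its $I$, including both ends of the missing edge.
- **Short head.** The vertex $q$ lies in a clique of size $k-1$, which is joined to $\lfloor\Delta/4\rfloor$ disjoint pairs of exits. No two exits are adjacent. Each pair is joined to $d$ next-level entries of its own.

The blocks on level $j$ are *tails*. They are made of *cells*, which depend on an integer $\rho\ge2$. A cell consists of three pairwise joined sets $Z,B,T$. The set $B$ is a possibly empty clique of size $k+1-|Z|-\rho$. The set $T$ is independent, with $\rho\le|T|\le d$, and its vertices are called *tips*. Write $e$ for the entry of the tail.

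- **Long tail.** Choose $z\ge2$ with $z+\rho\le k+1$. The entry $e$ is joined to a clique $A$ of size $k-z$. There are $\lfloor\Delta/(2z)\rfloor$ disjoint cells. In each of them, $Z$ spans $K_z$ minus one edge and is joined to $\{e\}\cup A$.
- **Short tail.** There is one cell, with $Z=\{e\}$ and $\rho=2$.

All tails of a skeleton are alike. A short head is used only with short tails. Thus every entry has at most two neighbors on the preceding level, and the entry of a long tail has at most one.

An *extension* of the skeleton adds vertices and edges, but gives no new neighbor to any skeleton vertex other than a tip. If each tip gains at most $d$ neighbors, every skeleton vertex has degree at most $2k+\Delta/2\le\Delta$.

**Lemma 5.1.** *Suppose that an extension has $\rho$ pairwise adjacent tips in one cell. Then it has a connected subgraph that contains $q$, has minimum degree at least $k$, and uses one block per level. It takes $k+2$ vertices from a long head, $2(k+1)-z$ from a long tail, and $k+1$ from any other block. If $j\ge2$ and $z=k-1$, one vertex of the long tail can be omitted.*

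*Proof.* Follow the blocks from $q$ to the cell. In a link or a long head, take the entry, the relevant set $I$ and the relevant exit. In a short head, take the clique and the relevant pair of exits. Each chosen exit has $k-1$ chosen neighbors in its block and one on the next level. The entry of a link has $k-1$ in its block and at least one on the preceding level. Every other chosen vertex of these blocks has at least $k$ in its block.

In the tail, take $Z$, $B$ and the $\rho$ tips. In a short tail these form a $K_{k+1}$. In a long tail, also take $e$ and $A$. This gives two copies of $K_{k+1}$ that share $Z$, with one edge inside $Z$ removed. Vertices outside $Z$ have degree at least $k$. Vertices of $Z$ have degree at least $(k-1)+(k+1-z)\ge k+1$.

If $j\ge2$ and $z=k-1$, the single vertex of $A$ can be dropped, because $e$ has a chosen neighbor on the preceding level. □

*Example 5.1 (Sharpness of Theorem 4.1).* Let $j\ge2$ and $r\ge3$. Use a long head and long tails with $z=\sigma+1$ and $\rho=2$. The subgraph of Lemma 5.1 has exactly $h$ vertices. Its tips are at distance $3j-1$ from $q$, and each is reached by exactly $(k-1)^{j-1}(\sigma+1)=(1+1/\sigma)\omega$ walks of that length. For $j=1$, two copies of $K_{k+1}$ sharing $\sigma$ vertices attain $\omega$ exactly. □

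**Lemma 5.2.** *Let $X\ni q$ induce a subgraph of minimum degree at least $k$ in an extension. Then:*

1. *$X$ has at least $(j-1)(k+1)$ vertices on levels $1,\dots,j-1$, and at least one more if there is a long head.*
2. *$X$ contains the entry $e$ of a tail and meets the set $Z$ of some cell of that tail. It contains a tip of every cell of that tail whose set $Z$ it meets.*

*Proof.* We use the following observation twice.

$(*)$ Let $S$ span $K_{k+1}$ minus one edge, and let $S'\subseteq S$ contain both ends of that edge. If $X$ meets $S'$, then some vertex of $X\cap S'$ has a neighbor in $X\setminus S$.

Indeed, suppose not. A vertex of $X\cap S'$ then has $k$ neighbors in $X\cap S$, so $S\subseteq X$. An end of the missing edge now lies in $X\cap S'$ and has only $k-1$ neighbors in $X$, a contradiction.

Suppose that $X$ contains the entry of a head or a link.

- In a link, since $k\ge3$, the entry has a neighbor $x\in X$ in some $I$. As $N[x]$ lies in the block, $X$ has at least $k+1$ vertices there. Only $k-1$ neighbors of $x$ are not exits, so $X$ contains an exit.
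- In a short head, the same argument applies with $x=q$.
- In a long head, $X$ contains $q$ and at least $k$ vertices of the sets $I$. By $(*)$ with $S=\{q\}\cup I$ and $S'=I$, it also contains an exit.

Every exit has only $k-1$ neighbors in its block, so $X$ contains an entry on the next level. Induction proves the first claim and gives the entry $e$ of a tail.

In a short tail, $e$ has a neighbor in $X\cap(B\cup T)$. In a long tail, $e$ has at least $k-1>|A|$ neighbors in $X$ within its block, so $X$ meets some $Z$. For each such cell, $(*)$ with $S=\{e\}\cup A\cup Z$ and $S'=Z$ shows that $X$ meets $B\cup T$. In both cases a vertex of $B$ has only $k-\rho$ neighbors outside $T$. Hence $X$ meets $T$. □

### 5.2 Lower Bound on Probes

**Theorem 5.3.** *Let $k\ge3$, $h\ge k+3$, $\Delta\ge4k$ and $1\le\ell<h$. Every randomized algorithm that solves Decision SCS on graphs of maximum degree at most $\Delta$, with error at most $1/3$, makes at least $2^{-O(j)}M$ probes in the worst case. This holds even if every vertex is known to have core number exactly $k$.*

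*Proof.* Take $\rho=2$ and $|T|=d$, and choose the blocks as in Table 2. There is no head when $j=1$. In the table, $F=\lfloor\Delta/(2k)\rfloor d^2$.

**Table 2: The skeleton for each residue $r$**

| | Head | Tail | Number $m$ of cells |
|---|---|---|---|
| $r=0$ | short | short | $\lfloor\Delta/4\rfloor\, d\,F^{j-2}$ |
| $r=1$ | long | short | $F^{j-1}$ |
| $r\ge2$ | long | long, $z=\min\{\sigma+1,k-1\}$ | $F^{j-1}\lfloor\Delta/(2z)\rfloor$ |

We have $F=\Omega(\Delta^3/k)$ and $z\le2\sigma$. Comparison with Table 1 gives, in each row,

$$m\,d(d-1)\ge2^{-O(j)}M.\tag{5}$$

*The no-instance.* Give each tip $d$ new neighbors of its own, called *decoys*. Complete each decoy to a $K_{k+1}$ with $k$ further new vertices. Call the resulting graph $G_0$.

Suppose that $X$ is a $k$-community of $G_0$. By Lemma 5.2, it contains a tail entry $e$ and a tip of that tail. The tip has only $k-1$ neighbors in the skeleton, so $X$ contains a decoy. It then contains another vertex of the decoy's clique. That vertex has degree exactly $k$, so the whole clique lies in $X$. Together with the first $j-1$ levels, this accounts for at least $j(k+1)$ vertices.

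If $r\le1$, then $e$ and the tip add two more. If $r\ge2$, then $e$, its at least $k-1$ neighbors in the tail, and the tip add $k+1$ more. In both cases $|X|>h$, a contradiction.

*The yes-instances.* Choose uniformly a cell, two distinct tips $x,x'$ in it, and decoys $y$ of $x$ and $y'$ of $x'$. Replace the edges $xy,x'y'$ by $xx',yy'$, changing the four adjacency-list positions in place. Call this random graph $G_1$.

Lemma 5.1 gives a subgraph with $h$ vertices if $j\ge2$. Here we omit a vertex exactly when $r=2$. If $j=1$, it gives a subgraph with $h-1$ or $h$ vertices. So $G_1$ always has a $k$-community.

*Core numbers.* Both graphs have minimum degree at least $k$. Delete their vertices in the following order:

1. the non-decoy vertices of the added cliques, then the decoys, then the tips;
2. in each tail, the sets $B$, then the sets $Z$, then what remains of $A$ and $e$, in that order;
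3. for levels $j-1$ down to $1$, the exits, then the other non-entry vertices, then the entries.

Each vertex has at most $k$ remaining neighbors when it is deleted. Hence all core numbers equal $k$.

*Indistinguishability.* Degrees agree in $G_0$ and $G_1$. A fixed tip–decoy edge is removed with probability $2/(md^2)$. A fixed pair becomes an edge with probability at most $2/(md(d-1))$. So any fixed probe has different answers in the two graphs with probability at most $2/(md(d-1))$.

Consider an algorithm that makes at most $L$ probes, and fix its random choices. Its runs on $G_0$ and $G_1$ coincide unless one of the probes made on $G_0$ is answered differently. This has probability at most $2L/(md(d-1))$. The two acceptance probabilities must differ by at least $1/3$, so $L\ge md(d-1)/6$. Now apply (5). □

### 5.3 Lower Bound on Instance Size

A preprocessing algorithm may read the whole graph and rewrite the instance in any way. To cover this, we use *oracle protocols* [6]. A deterministic polynomial-time algorithm holds the input and interacts with a computationally unbounded oracle that does not see the input. The *cost* is the number of bits sent to the oracle. Compression to one equivalent instance of any problem is a special case. So is branching into polynomially many subinstances, where the cost is their total length.

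We use the following consequence of the complementary witness lemma of [6].

**Fact.** *Let $\mathcal L$ be NP-complete, and let $\nu(s)$ be a polynomially bounded positive integer function. Suppose that an oracle protocol of cost $O(\nu(s)\log\nu(s))$ decides, given at most $\nu(s)$ strings of length at most $s$, whether one of them is in $\mathcal L$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

**Theorem 5.4.** *Fix $j\ge1$ and $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, Decision SCS with $\lfloor h/(k+1)\rfloor=j$ has no oracle protocol of cost $O(M^{1-\varepsilon})$. For any fixed rationals $0<\kappa\le1$ and $0\le\lambda\le\kappa$, this holds already for a family of instances with $k=\Theta(\Delta^\kappa)$ and $\sigma=\Theta(\Delta^\lambda)$. One may require either $\ell=1$ or $\ell=h$.*

*Proof.* We encode many Clique instances of length at most $s$, where $s\ge2$. By adding universal vertices and then isolated vertices, we may assume that each instance asks for an $s$-clique in a graph on $[2s]=\{1,\dots,2s\}$.

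*Parameters.* Fix an integer $c\ge\max\{2,1/\kappa,2/\varepsilon\}$ and set

$$w=s^c,\qquad\Delta=16w,\qquad k=4\lceil w^\kappa\rceil,\qquad z=\lceil w^\lambda\rceil+1,\qquad\rho=2s.$$

Then $\Delta\ge4k$, $2\le z\le k/4+1\le k-2$ and $\rho\le k/2$. In particular, $z+\rho\le k+1$.

Use long tails with $4w$ tips per cell, and a long head if $j\ge2$. Let $h$ be the size of the subgraph in Lemma 5.1. Thus $\sigma=z$ for $j=1$, and $\sigma=z-1$ otherwise. Let $\ell$ be $1$ or $h$. The number of cells is $m=\Theta(M/\Delta^2)$.

*Filling a cell.* Put $y=w/s^2$. Following [5], assign to each cell a table of instances $(H_{ab})_{a,b\in[y]}$. Name its $4w$ tips $(\mathrm L,a,i,u)$ and $(\mathrm R,b,i,u)$, where $a,b\in[y]$, $i\in[s]$ and $u\in[2s]$. Add the following edges.

- Two tips on the same side are adjacent if their second coordinates agree and their third coordinates differ.
- The tips $(\mathrm L,a,i,u)$ and $(\mathrm R,b,i',u')$ are adjacent if $i=i'$ and $u=u'$, or if $i\ne i'$ and $uu'\in E(H_{ab})$.

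A clique has at most $s$ tips on each side. A clique of size $2s$ therefore fixes $a$ and $b$, and uses every $i$ once on each side. The two tips with index $i$ name the same vertex $u_i$, and $u_1,\dots,u_s$ form an $s$-clique of $H_{ab}$. Conversely, every such $s$-clique gives a clique of $2s$ tips. So a cell has $\rho$ pairwise adjacent tips exactly when one of its instances is positive.

*Correctness.* If some instance is positive, Lemma 5.1 gives a $k$-community of size $h$.

Conversely, let $X$ be a $k$-community, and take the tail with entry $e$ given by Lemma 5.2. By the first part of that lemma and the choice of $h$, at most $2(k+1)-z$ vertices of $X$ lie in this tail. They include $e$ and at least $k-1$ of its neighbors.

Every cell of this tail whose set $Z$ meets $X$ has a tip in $X$. That tip has only $z$ neighbors outside $B\cup T$, so $|X\cap(B\cup T)|\ge k+1-z$. Two such cells would need at least

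$$k+2(k+1-z)>2(k+1)-z$$

vertices. Hence there is exactly one.

Since $z<k-1$, the degree of $e$ forces $X$ to meet $A$. The degree of a vertex of $X\cap A$ then forces all $k+1$ vertices of $\{e\}\cup A\cup Z$ into $X$. Consequently $|X\cap(B\cup T)|=k+1-z$. Each vertex of this set has at least $k-z$ neighbors in it, so the set is a clique. It contains at least $k+1-z-|B|=\rho$ tips. Thus some instance is positive.

*Cost.* The construction takes polynomial time and holds $\nu=my^2=\Theta(M/s^4)$ instances. Shorter lists are padded with negative instances. The actual maximum degree lies between $\Delta/4$ and $\Delta$. Since $M\ge\Delta^{2j}\ge w^2$, we have $M^\varepsilon\ge s^4$, and so $M^{1-\varepsilon}=O(\nu)$. The Fact completes the proof. □

## 6 CONCLUSION

We strengthened the diameter bound behind distance-based reduction to a bound on the number of walks. For $k\ge3$, $h\ge k+3$, $\Delta\ge4k$ and $\ell<h$, this determines the probe complexity of Decision SCS as $\Delta^{D+1}/\omega$, up to a factor $2^{O(j)}$. For fixed $j$, polynomial-time preprocessing cannot improve the resulting instance size by a fixed power, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

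These are worst-case bounds on data access and instance size. They do not bound the time needed to solve the reduced instance, and we have not measured the new rule on real networks. It remains open to remove the factor $2^{O(j)}$, which matters when $h$ is much larger than $k$.
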